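# Implicit Regularization Provably Makes Offline TD-Learning Unlearn

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline value learning often improves for a while and then deteriorates. Kumar et al. (2022) attributed this to gradient noise acting together with out-of-sample Bellman backups, and supported the idea with experiments and a local analysis at a fixed point. We prove that the phenomenon occurs along the training trajectory of wide two-layer networks with both layers trained.

For ReLU or squared-ReLU units on one-hot inputs, the result covers every dataset of distinct state-action pairs, all rewards and every discount in $(0,1)$. If even one backup uses an unseen pair, policy evaluation with label noise and step size $\eta$ first converges and then abandons its solution after $\Theta(\eta^{-2})$ steps. With squared-ReLU units, the Q-values exceed every fixed bound as the width grows, and this holds for general input encodings. The instability extends to Q-learning and to target networks. It disappears without noise, and for offline SARSA. We also show that the DR3 penalty does not always remove it, whereas a penalty on the distance to initialization does, with a threshold at coefficients of order $\eta$.

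## 1 Introduction

Gradient noise keeps changing an overparameterized network long after the training data have been fitted. In supervised learning this drift is considered helpful. Kumar et al. (2022) proposed that it is harmful in offline temporal difference (TD) learning. In their account, noise makes features on the two sides of a Bellman backup co-adapt, co-adaptation destroys good solutions, and the effect requires backups through pairs that are absent from the data. Does a network actually behave this way?

Their theory gives a condition for noisy TD to remain near a given fixed point, and shows separately that linear TD fails on sufficiently co-adapted features. It leaves open whether training ever produces such features. Noisy TD might instead drift to another stable solution, or settle into a bounded oscillation.

We show that neither happens for squared-ReLU networks, and that ReLU networks can stay bounded only by sustaining a large TD error. The mechanism is an asymmetry. Noise shrinks the features of training inputs, while part of the features of an unseen input survives. Squared feature norms are quadratic in the shrinking quantity, but dot products across a backup are linear in it. The dot products eventually dominate, and the TD update then expands volume.

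Our first contribution is a proof that co-adaptation is forced and that it destabilizes training (Theorems 3.1 and 3.2). The second is to isolate its causes: learning succeeds initially, and removing either the noise or the unseen pairs removes the failure (Theorems 3.3 and 3.4). The third is an analysis of two explicit regularizers (Section 4).

## 2 Preliminaries

**Data and backups.** Let $\mathcal X\subset\mathbb R^d$ be a finite set of encoded state-action pairs. A *table* is a vector $Q\in\mathbb R^{\mathcal X}$. The dataset consists of distinct nonzero $x_1,\dots,x_n\in\mathcal X$ with rewards $r\in\mathbb R^n$. All other pairs are *unseen*. The discount is $\gamma\in(0,1)$. Transition $i$ has the backup
$$\mathcal B_i(Q)=\max_{\pi\in\Pi_i}\langle\pi,Q\rangle ,$$
where $\Pi_i$ is a finite set of probability vectors on $\mathcal X$. In *policy evaluation*, which includes SARSA, $\Pi_i=\{\pi_i\}$. In *Q-learning*, $\Pi_i$ contains one point mass for each action at the next state.

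**Network.** We train $\theta=(a,w_1,\dots,w_m)$ in
$$Q_\theta(x)=a\cdot\phi(x),\qquad \phi(x)=\big(\varphi(w_j\cdot x)\big)_{j\le m},\qquad\varphi(z)=\max(z,0)^p,$$
with $\varphi'(0)=0$. Initially $a=0$, and the $w_j$ are independent and uniform on $[-1,1]^d$.

**Noisy TD.** Writing $Q_k=Q_{\theta_k}$, the update is
$$\theta_{k+1}=\theta_k-\eta\sum_{i=1}^n(e_{k,i}+\xi_{k,i})\nabla_\theta Q_{\theta_k}(x_i),\qquad e_{k,i}=Q_k(x_i)-r_i-\gamma\mathcal B_i\big(Q_{L\lfloor k/L\rfloor}\big).\tag{1}$$
The $\xi_{k,i}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ unless stated otherwise. The target network is refreshed every $L$ steps. For $L=1$, this is the update of Kumar et al. (2022) with their label-noise covariance.

**Scaling.** The data and $\sigma$ are fixed, and $m\to\infty$. The largest stable step size has order $1/m$. We take
$$\eta=m^{-\alpha}\quad(1<\alpha<3/2),\qquad\varepsilon=\eta m,\qquad 1\le L\le L_0/\varepsilon,\qquad k_0=\lceil\varepsilon^{-1}\log^2m\rceil ,$$
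where $L_0$ is any constant. "W.h.p." means with probability tending to one. The normalized feature dot products are
$$K_k(x,i)=\tfrac1m\,\phi_k(x)\cdot\phi_k(x_i),\qquad G_k=\big(K_k(x_l,i)\big)_{l,i\le n},\qquad\kappa_k=\operatorname{tr}G_k .$$

## 3 Implicit Regularization and Unlearning in TD-Learning

**Assumptions.** A vector $w$ *exposes* $x_i$ if $w\cdot x_i=0$ and $w\cdot x_l<0$ for all $l\ne i$. We consider two models.

- **(S)** Squared ReLU, $p=2$, and every $x_i$ is exposed by some vector.
- **(R)** ReLU, $p=1$, and $x_1,\dots,x_n$ are orthonormal.

An unseen $x'$ is *visible from* $x_i$ if some $w$ exposing $x_i$ has $w\cdot x'>0$. Visibility holds in the following common cases.

- If $\mathcal X$ is linearly independent, as with one-hot codes, every $x_i$ is exposed and every unseen pair is visible from it.
- An $x'$ outside the span of the data is visible from every exposed $x_i$, however close it lies to the data. To see this, add to $w$ a large multiple of the component of $x'$ orthogonal to that span.
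- Suppose the inputs are $(z,1)$ with distinct unit vectors $z$, in any dimension. Then $(z_i,-1)$ exposes $x_i$. An unseen $(z',1)$ is visible from its nearest training input, through $(z',-z'\cdot z_i)+\delta(z_i,-1)$ for small $\delta>0$.

### 3.1 Feature Co-Adaptation Is Forced

**Definition.** Fix $R>0$ and $\rho\in(0,1)$, and let $N=\lfloor T/\eta^2\rfloor$. A run is *tame up to $T$* if $\|Q_k\|_\infty\le R$ for all $k\le N$. In model (R) we also require $N^{-1}\sum_{k<N}e_{k,i}^2\le\rho\sigma^2$ for each $i$.

**Theorem 3.1 (Co-adaptation).** *Fix $M,t_0>0$ and let $T$ be sufficiently large. W.h.p., if the run is tame up to $T$, there is a multiple $k$ of $L$ with $t_0\le\eta^2k\le T-1$ at which*
$$\kappa_k\le\frac1M\qquad\text{and}\qquad\phi_k(x')\cdot\phi_k(x_i)\ \ge\ M\sum_{l=1}^n|\phi_k(x_l)|^2\tag{2}$$
*for every $i$ and every $x'$ visible from $x_i$.*

The proof is in Appendix A. We sketch it for (S), in the slow time $t=\eta^2k$. Homogeneity of $\varphi$ gives an energy bound $\int\kappa\,dt=O(1)$. On the other hand, a positive fraction of neurons is active on $x'$ and $x_i$ but on no other training input. These *private neurons* obey a scalar equation, which gives $K(x',i)\gtrsim1/(1+t)$. This lower bound is not integrable, so $K(x',i)/\kappa$ must become large.

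### 3.2 Co-Adaptation Destabilizes Training

Let $\mathcal V$ be the set of tables at which some backup uses an unseen pair. Precisely, $Q\in\mathcal V$ if, for some $i$, every maximizer in $\mathcal B_i(Q)$ gives positive weight to a pair visible from $x_i$. This set is open.

**Theorem 3.2 (Instability).** *Fix a compact set $\mathcal C\subset\mathcal V$ and $t_0>0$. For every sufficiently large $T$,*
$$\Pr\big(\text{the run is tame up to }T,\text{ and }Q_k\in\mathcal C\text{ whenever }t_0\le\eta^2k\le T\big)\longrightarrow0 .$$

**Interpretation for policy evaluation.** Suppose one $\pi_i$ gives any positive weight to a pair visible from $x_i$. Then $\mathcal V$ is the whole space. In model (S), it follows that for every $R$ there is a $T$ with
$$\Pr\Big(\max_{k\le T/\eta^2}\|Q_k\|_\infty>R\Big)\longrightarrow1 .\tag{3}$$
This holds even if all rewards vanish, so that the initial network is exactly correct. In model (R), either the Q-values exceed $R$, or the time-averaged squared TD error of some transition exceeds $\rho\sigma^2$. Neither threshold decreases with the step size.

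**Interpretation for Q-learning.** Take linearly independent inputs and a table with zero TD error whose greedy actions at some next state are all unseen. A bounded run cannot remain near this table. Thus the only solutions on which noisy Q-learning can settle have a dataset action that is greedy at every next state.

### 3.3 The Roles of Noise and Unseen Pairs

From now on we consider policy evaluation with $L=1$. Write $e=BQ-r$, where $(BQ)_i=Q(x_i)-\gamma\langle\pi_i,Q\rangle$. Put $A_k=BK_k$, $K_*=\mathbb EK_0$ and $A_*=BK_*$. A matrix is *stable* if all its eigenvalues have positive real part.

**Theorem 3.3 (Learning comes first).** *Suppose $A_*$ is stable. In model (R), suppose also that all of $\mathcal X$ is orthonormal. Let $Q^*=K_*A_*^{-1}r$, a table with zero TD error. For each $\delta>0$ there is $t_1>0$ such that, w.h.p., $Q_k=O(1)$ for $k\le k_0$ and*
$$\|Q_k-Q^*\|_\infty\le\delta\qquad\text{for }k_0\le k\le t_1/\eta^2 .$$
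*If $\sigma=0$, this holds for all $k\ge k_0$.*

**Theorem 3.4 (Offline SARSA does not unlearn).** *Suppose $\mathcal X=\{x_1,\dots,x_n\}$ and the matrix $P$ with rows $\pi_i$ is doubly stochastic. For every $T$,*
$$\max_{k_0\le k\le T/\eta^2}\big\|Q_k-(I-\gamma P)^{-1}r\big\|_\infty\longrightarrow0\quad\text{in probability.}$$

This includes the SARSA setting of Kumar et al. (2022), where the successors are a permutation of the data. In model (S), moving one successor arbitrarily slightly out of the span of the data changes the conclusion to (3).

**Corollary 3.5 (Unlearning on every tabular dataset).** *Let $\mathcal X$ be one-hot and $p\in\{1,2\}$, and suppose some backup gives weight to an unseen pair. Then $A_*$ is stable and $\|Q^*\|_\infty\le\|r\|_\infty/(1-\gamma)$. For $0<\delta<\sigma/2$, let $k_\delta$ be the first $k\ge k_0$ with $\|Q_k-Q^*\|_\infty>\delta$. There are constants $0<t_1<T$ such that, w.h.p.,*
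$$t_1\eta^{-2}\le k_\delta\le T\eta^{-2}.$$

These three results are proved in Appendix B.

**Takeaways.**

- Convergence in the kernel regime can be a long transient, even when the initial kernel is stable.
- A single unseen pair in a backup suffices for failure. It need not be far from the data.
- The quantity that grows is the *ratio* of dot products to squared feature norms. The dot products themselves need not grow.

## 4 Explicit Regularization

DR3 adds the penalty $c_0\sum_i\phi(x_i)\cdot\phi(x_i')$, where $x_i'$ is the successor of $x_i$. This penalty acts on the diagonal of the matrix $\big(\phi(x'_l)\cdot\phi(x_i)\big)_{l,i}$. The remaining entries can destabilize training on their own.

**Proposition 4.1 (DR3 need not suffice).** *In model (S) with one-hot inputs, let $n\ge2$ transitions back up distinct unseen pairs $x_1',\dots,x_n'$. Subtract from the update (1) $\eta$ times the gradient of the DR3 penalty, with or without a stop-gradient on $\phi(x_i')$. If $0\le c_0=O(1/m)$, then (3) still holds.*

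This range includes $c_0\asymp\eta$, where the penalty competes with the noise. It also includes $c_0\asymp1/m$, where the penalty has the same order as the TD loss.

The mechanism suggests preventing the shrinkage instead. Add $-\eta\lambda(\theta_k-\theta_0)$ to (1). This is the penalty toward initialization used for continual learning by Kumar, Marklund and Van Roy (2023).

**Theorem 4.2 (How much regularization is needed).** *In model (S):*

1. *If $0\le\lambda=o(\eta)$, Theorems 3.1 and 3.2 remain true.*
2. *If $\lambda/\eta\to\infty$, $\lambda\le1$ and $A_*$ is stable, then for every constant $C$, $\ \max_{k_0\le k\le m^C}\|Q_k-Q^*\|_\infty\to0$ in probability.*

Both results are proved in Appendix C.

## 5 Related Work

The closest work is Kumar et al. (2022). It introduced feature co-adaptation, stressed the difference between out-of-sample and out-of-distribution actions, and gave the trace criterion for linear TD (their Proposition 3.2) on which our volume argument builds. Qiao et al. (2026) derive a related TD-specific term from a variance decomposition.

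Divergence is known on constructed examples (Baird, 1995; Tsitsiklis and Van Roy, 1997; Gulcehre et al., 2021). Achiam et al. (2019) and Yue et al. (2023) relate it to the current tangent kernel, and Gallici et al. (2024) study stabilization by normalization. Convergence results cover the lazy regime (Agazzi and Lu, 2022) and noisy mean-field TD under a stability condition (Settai et al., 2026). Li et al. (2026) prove beneficial feature learning on a constructed family of MDPs. To our knowledge, none of these works proves that training carries a stable kernel to an unstable one on every dataset in a natural class.

For supervised learning, the drift caused by label noise was described by Blanc et al. (2020), Damian et al. (2021) and Li, Wang and Arora (2022). Those analyses take place near an attracting set of solutions, which is what is lost here. Our energy identity is a discrete form of the balancedness law of Du, Hu and Lee (2018). Zhang et al. (2026) use the same identity to show that label noise shrinks the hidden weights of two-layer linear networks. Our additions are the control of the output layer without any stability assumption, the private-neuron lower bound, and the resulting instability.

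## 6 Discussion

For wide two-layer networks, the explanation proposed by Kumar et al. (2022) is correct, provided co-adaptation is measured relative to feature norms. The analysis has limits. It uses one hidden layer, a zero-initialized output layer, full-batch updates with label noise, and a range of step sizes. Its constants can be very large in $n$.

For ReLU we need orthonormal training inputs, and we do not exclude a bounded run with persistently large TD error. Proposition 4.1 does not cover DR3 coefficients much larger than $1/m$. Deeper networks and adaptive optimizers remain open.

## References

- Achiam, Knight, Abbeel (2019). Towards characterizing divergence in deep Q-learning. arXiv:1903.08894.
- Agazzi, Lu (2022). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. MSML.
- Baird (1995). Residual algorithms: reinforcement learning with function approximation. ICML.
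- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Damian, Ma, Lee (2021). Label noise SGD provably prefers flat global minimizers. NeurIPS.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Gallici et al. (2024). Simplifying deep temporal difference learning. arXiv:2407.04811.
- Gulcehre et al. (2021). Regularized behavior value estimation. arXiv:2103.09575.
- Kumar, Agarwal, Ma, Courville, Tucker, Levine (2022). DR3: Value-based deep reinforcement learning requires explicit regularization. ICLR.
- Kumar, Marklund, Van Roy (2023). Maintaining plasticity in continual learning via regenerative regularization. arXiv preprint.
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? ICLR.
- Li, Zhang, Zou, Zhang (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
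- Qiao, Yue, Wang, Deng, Ren (2026). Less is more: clustered cross-covariance control for offline RL. arXiv:2601.20765.
- Settai, Kozuno, Ito (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
- Tsitsiklis, Van Roy (1997). An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control.
- Yue et al. (2023). Understanding, predicting and better resolving Q-value divergence in offline-RL. arXiv:2310.04411.
- Zhang, Zhou, Wang, Han, Huang, Suzuki, Yan (2026). On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397.

# Appendices

## A Proofs of Theorems 3.1 and 3.2

### A.1 Notation

We write $\Delta f_k=f_{k+1}-f_k$ and often omit $k$. The norm $|\cdot|$ is Euclidean, and $\tilde O$ hides powers of $\log m$. Estimates are uniform over steps and neurons. Constants may depend on all fixed parameters, including $R$ and $T$, unless stated otherwise.

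Let $y=e+\xi$, $q=(Q(x_i))_{i\le n}$ and $h_j=(\varphi(w_j\cdot x_i))_{i\le n}$. Let $g_j$ be the $d\times n$ matrix with columns $\varphi'(w_j\cdot x_i)x_i$. Then
$$\Delta a_j=-\eta\,h_j\cdot y,\qquad\Delta w_j=-\eta\,a_jg_jy,\qquad g_j^\top w_j=p\,h_j .\tag{4}$$
Define the clocks $s_i(k)=|x_i|^2\eta^2\sum_{l<k}y_{l,i}^2$. Put $\psi(s)=1/(1+s)$ in (S) and $\psi(s)=e^{-s/2}$ in (R).

In (R), a pre-activation $w_j\cdot x_i$ never changes once it is nonpositive, by orthonormality. We call its passage from positive to nonpositive a *death*. Let $D_k$ count the deaths at step $k$, so that $\sum_kD_k\le nm$. In (S), set $D_k=0$.

Over polynomially many steps, w.h.p. every $|\xi_k|\le\log m$. We use this throughout.

### A.2 Proof Strategy

Lemma A.1 describes the parameters for as long as the Q-values remain bounded. It assumes neither stability nor small TD error. Theorem 3.1 follows by comparing its upper and lower bounds. For Theorem 3.2, we freeze the co-adapted features over a short window and show that the resulting Markov chain expands volume.

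### A.3 Lemma Used in the Proofs

**Lemma A.1.** *Let $\tau$ be the minimum of $N$ and the first step with $\|Q_k\|_\infty>R$. W.h.p. the following hold for $k\le\tau$, with (c) for $k<\tau$.*

**(a)** *For every $j$,*
$$|w_{j,k}|^2=|w_{j,0}|^2-p\eta^2\sum_{l<k}\big(\sigma^2|h_{j,l}|^2+(h_{j,l}\cdot e_l)^2\big)+o(1).$$

**(b)** *We have $s_i(k)=|x_i|^2\eta^2\sum_{l<k}(\sigma^2+e_{l,i}^2)+o(1)$. Moreover,*
$$G_k\succeq c_1\operatorname{diag}\big(\psi(s_i(k))^2\big),\qquad K_k(x',i)\ge c_1\psi(s_i(k))\quad\text{for }x'\text{ visible from }x_i,$$
*where $c_1>0$ depends only on the inputs.*

**(c)** *$\Delta Q_k=-\varepsilon K_ky_k+\tilde O(\eta)$ and $\Delta K_k=\tilde O(\eta)$.*

*Proof.* Set $\beta=(3/2-\alpha)/4$. Let $\nu$ be the minimum of $\tau$ and the first step at which $|a|>m^{-\beta}$ or $\max_j|w_j|>\sqrt d+1$. We prove the claims up to $\nu$, and then show that $\nu=\tau$.

*Step 1: increments.* For $k<\nu$ we have $e=O(1)$, so
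$$\Delta a_j=\tilde O(\eta),\qquad\Delta w_j=\tilde O(\eta|a_j|).$$
Since $\Delta Q(x)=\Delta a\cdot\phi(x)+a_{k+1}\cdot\Delta\phi(x)$, claim (c) follows. Including the final step $k=\nu$, we also have $|a|\le2m^{-\beta}$, $|w_j|\le\sqrt d+2$ and $\|Q\|_\infty\le R+1$.

*Step 2: energy.* By (4), the first-order terms cancel in
$$\Delta\big(|w_j|^2-pa_j^2\big)=-p\eta^2(h_j\cdot y)^2+|\Delta w_j|^2 .$$
Both $a_j^2$ and the sum over steps of $|\Delta w_j|^2$ are $\tilde O(m^{-2\beta})$. Hence
$$|w_{j,k}|^2=|w_{j,0}|^2-p\eta^2\sum_{l<k}(h_{j,l}\cdot y_l)^2+o(1).\tag{5}$$
Let $f_l$ be either $h_{j,l}$ or a coordinate vector. The martingale
$$\eta^2\sum_{l<k\wedge\nu}\big[(f_l\cdot y_l)^2-\sigma^2|f_l|^2-(f_l\cdot e_l)^2\big]$$
has second moment $O(\eta^2)$. By Doob's inequality, all $m+n$ of these martingales stay within $m^{-1/4}$ of zero, except with probability $O(\eta^2m^{3/2})\to0$. This proves (a) and the formula for $s_i$. In particular, the clocks are bounded.

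*Step 3: private neurons.* Choose $w^\circ$ exposing $x_i$, with $|w^\circ|<1$. When treating a visible $x'$, also require $w^\circ\cdot x'>0$. Take a small ball $U\subset[-1,1]^d$ centred at $w^\circ$, and a small $c>0$, such that on $U$
$$w\cdot x_l<0\ \ (l\ne i),\qquad w\cdot x_i\le\tfrac12,\qquad w\cdot x'\ge c\ \text{ if applicable}.$$
W.h.p. a fixed positive fraction of neurons starts in the concentric ball of half the radius, with $z_0:=w\cdot x_i\ge c$.

While such a neuron lies in $U$ with $z=w\cdot x_i>0$, it moves parallel to $x_i$. Then (5) reads
$$z_k^2=z_0^2-p\sum_{l<k}z_l^{2p}\,\Delta s_i(l)+o(1).$$
The clock is bounded and has increments $o(1)$. Gronwall's inequality therefore gives
$$z_k^2=\frac{z_0^2}{1+2z_0^2s_i(k)}+o(1)\ \text{ in (S)},\qquad z_k^2=z_0^2e^{-s_i(k)}+o(1)\ \text{ in (R)}.$$
Since $\Delta z=o(1)$, the value $z_k$ stays positive and at most $z_0+o(1)$. The centre of $U$ lies in $x_i^\perp$, so the neuron never leaves $U$.

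Its vector $h_j$ is thus supported on coordinate $i$, with entry at least a constant times $\psi(s_i(k))$. Its activation on $x'$ is at least $c^p$. Every other neuron contributes a positive semidefinite term to $G$ and nonnegative terms to $K$. There are finitely many choices of $i$ and $x'$, so (b) follows.

*Step 4: the output layer stays small.* Define
$$H=\sum_j\big(h_jh_j^\top+a_j^2g_j^\top g_j\big)\succeq mG,\qquad\mathcal E=|a|^2-q^\top H^{-1}q .$$
By (b), $H^{-1}=O(1/m)$. We have $\Delta h_j=g_j^\top\Delta w_j+O(|\Delta w_j|^2)$, except for an error $O(|\Delta w_j|)$ at a death. Using $\sum_j|a_j|\le\sqrt m$, we obtain
$$\Delta q=-\eta Hy+\tilde O(\eta^2\sqrt m+\eta D_k),\qquad\Delta H=\tilde O(\eta\sqrt m+D_k).\tag{6}$$

Exactly, $\Delta|a|^2=-2\eta\,q\cdot y+\eta^2m\,y^\top Gy$. Replacing $q$ by $q-\eta Hy$ changes $q^\top H^{-1}q$ by $-2\eta\,q\cdot y+\eta^2y^\top Hy$, which is at least as large. So only the remainder in $\Delta q$ and the change in $H$ can increase $\mathcal E$:
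$$\Delta\mathcal E\le\tilde O\big(\eta^2m^{-1/2}+\eta m^{-3/2}+D_km^{-2}\big).\tag{7}$$
Summing from $\mathcal E_0=0$ gives $\mathcal E\le\tilde O(m^{\alpha-3/2})$. Therefore
$$|a|^2\le\mathcal E+O(1/m)\le\tilde O(m^{-4\beta})=o(m^{-2\beta}).$$
By (a), $|w_j|\le\sqrt d+o(1)$. Neither additional stopping condition occurs, so $\nu=\tau$. ∎

### A.4 Proof of Theorem 3.1

On a tame run, $\tau=N$. It suffices to obtain (2), with $2M$ in place of $M$, at a step with $t_0\le\eta^2k\le T-2$. Indeed, rounding $k$ up to a multiple of $L$ changes $K$ by $\tilde O(\eta L)=o(1)$, while $\kappa_k$ is bounded below by (b).

*Model (S).* Averaging (a) over neurons gives
$$2\sigma^2\eta^2\sum_{k<N}\kappa_k\le d+1 .$$
Since $|e_{k,i}|\le2R+\|r\|_\infty$, part (b) gives $K_k(x',i)\ge c_2/(1+\eta^2k)$, where $c_2\in(0,1]$ is independent of $T$.

Suppose $\kappa_k>c_2/\big(2M(1+\eta^2k)\big)$ throughout the range of steps. Then
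$$\frac{\sigma^2c_2}{M}\log\frac{T-1}{1+t_0}\le d+1+o(1),$$
which is false for large $T$. A step violating the supposition has both required properties.

*Model (R).* The quantity $|w_j|^2-|h_j|^2$ changes only at deaths, and by $o(1)$ in total. Thus (a) gives $\kappa_k=\tilde\kappa_k+o(1)$, where
$$\tilde\kappa_k=\kappa_0-\eta^2\sum_{l<k}\big(\sigma^2\kappa_l+e_l^\top G_le_l\big).$$
It follows that $\tilde\kappa_{k+1}\le(1-\eta^2\sigma^2)\tilde\kappa_k+o(\eta^2)$. At $k=\lfloor(T-2)/\eta^2\rfloor$, this bound and tameness give
$$\kappa_k\le d\,e^{-\sigma^2(T-2)}+o(1),\qquad K_k(x',i)\ge c_1e^{-(1+\rho)\sigma^2T/2}-o(1).$$
Since $\rho<1$, every large $T$ suffices. ∎

### A.5 Proof of Theorem 3.2

Choose a compact $\mathcal C'\subset\mathcal V$ containing a neighbourhood of $\mathcal C$. Let $\pi_{\min}$ be the smallest positive entry of any vector in any $\Pi_i$. We will choose $M$ below, independently of $T$, and take $T$ as in Theorem 3.1.

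By Lemma A.1(b), w.h.p. $G_k\succeq c_*I$ for $k\le\tau$, with a constant $c_*>0$. Let $k_*$ be the first multiple of $L$ with $t_0\le\eta^2k_*\le T-1$ at which (2) holds, $G\succeq c_*I$, and $\max_j|w_j|\le\sqrt d+1$. This is a stopping time, and w.h.p. it exists on a tame run.

Condition on the history up to $k_*$ and count steps from there. Write $K,G,\kappa$ for the values at $k_*$. All estimates below are uniform over the history.

*Step 1: freezing the features.* Put $\ell=\varepsilon L\le L_0$. Consider $J=\lceil\ell^{-1}\log^2m\rceil$ target periods. They contain $\tilde O(1/\varepsilon)\ll\eta^{-2}$ steps. Define
$$u_k=-\varepsilon\sum_{l<k}y_l,\qquad\hat Q(u)=Q_{k_*}+Ku .$$
By Lemma A.1(c), throughout this window a tame run satisfies
$$Q_k=\hat Q(u_k)+\tilde O(1/m).\tag{8}$$

Let $\hat u_k$ follow the same recursion as $u_k$, but with TD errors computed from the tables $\hat Q(\hat u_l)$. Both processes have conditionally Gaussian increments with covariance $\varepsilon^2\sigma^2I$. As long as they have agreed and (8) has held, their conditional means differ by $\tilde O(\varepsilon/m)$.

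They can therefore be coupled with failure probability $\tilde O(1/m)$ per step, and $\tilde O(1/(\varepsilon m))=o(1)$ in total. It now suffices to show that w.h.p. $\hat u$ leaves
$$\mathcal U=\{u\in\mathbb R^n:\hat Q(u)\in\mathcal C'\}$$
within the window. This set has volume $O(1)$, since $G\succeq c_*I$.

*Step 2: one period expands volume.* Write $\mathsf e_i(Q)=Q(x_i)-r_i-\gamma\mathcal B_i(Q)$. Solving the linear recursion within a period shows that it maps $u$ to $F(u)+\zeta$, where
$$F(u)=u-S\,\mathsf e(\hat Q(u)),\qquad S=\varepsilon\sum_{l<L}(I-\varepsilon G)^l .$$
Here $\zeta$ is an independent Gaussian vector with covariance at least $\varepsilon^2\sigma^2I$. Also $\|S\|\le\ell$ and $\|S-\ell I\|\le\ell^2\kappa$.

The map $F$ is continuous and piecewise affine. On each piece,
$$DF=I-X,\qquad X=S(G-\gamma PK),$$
where row $i$ of $P$ is a maximizer for backup $i$. Cauchy–Schwarz gives $\|K\|\le C\sqrt\kappa$, so $\|X\|\le C\ell\sqrt\kappa$. The constants in this step depend only on the inputs and $L_0$.

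Since $\kappa\le1/M$, a large $M$ ensures $\|X\|\le1/2$ on every piece. Then $F$ is injective, and
$$\log\det DF\ge-\operatorname{tr}X-n\|X\|^2\ge\ell\big(\gamma\operatorname{tr}(PK)-C_2\kappa\big).$$
All entries of $K$ are nonnegative. On $\mathcal U$, the definition of $\mathcal V$ and (2) therefore give $\operatorname{tr}(PK)\ge\pi_{\min}M\kappa$. Taking also $M\ge(C_2+1)/(\gamma\pi_{\min})$, we obtain
$$\det DF\ge e^{c_*\ell}\qquad\text{almost everywhere on }\mathcal U .$$

*Step 3: escape.* Kill the chain when it ends a period outside $\mathcal U$. After one period, its density is at most $(C/\varepsilon)^n$. Each further period restricts the density to $\mathcal U$, pushes it forward by $F$, and convolves it with a Gaussian.

Restriction and convolution do not increase the essential supremum. The pushforward multiplies it by at most $e^{-c_*\ell}$. The probability of surviving $J$ periods is thus at most
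$$\operatorname{vol}(\mathcal U)\,(C/\varepsilon)^n\,e^{-c_*\ell(J-1)}\longrightarrow0 .\qquad∎$$

## B Proofs for Section 3.3

### B.1 Tracking a Slowly Changing Stable System

**Lemma B.1.** *Let $\nu\le m^{O(1)}$ be a stopping time. Suppose that w.h.p., for $k<\nu$, the matrix $A_k$ lies in a fixed compact set of stable matrices, $e_k=O(1)$, and*
$$\Delta e_k=-\varepsilon A_ky_k+\tilde O(\eta),\qquad\Delta A_k=\tilde O(\eta).$$
*Then w.h.p. $e_k=(I-\varepsilon A_0)^ke_0+\tilde O(\sqrt\varepsilon)$ for all $k\le\nu$. In particular, $e_k=o(1)$ for $k_0\le k\le\nu$.*

*Proof.* Lyapunov's equation gives $\|(I-\varepsilon A)^s\|\le Ce^{-c\varepsilon s}$ uniformly on the compact set. Fix $k$ and put $l=\max(0,k-k_0)$. Between these steps, $A$ changes by $\tilde O(1/m)$. Hence
$$e_k=(I-\varepsilon A_l)^{k-l}e_l-\varepsilon\sum_{s=l}^{k-1}(I-\varepsilon A_l)^{k-1-s}A_l\xi_s+\tilde O(1/m).$$
Given the history at step $l$, the noise term is Gaussian with covariance $O(\varepsilon)$. A union bound makes it $\tilde O(\sqrt\varepsilon)$ for all $k$. If $k\ge k_0$, both the first term and $(I-\varepsilon A_0)^ke_0$ are smaller than every power of $1/m$. ∎

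### B.2 Proof of Theorem 3.4

For $G\succ0$, the matrix $A=(I-\gamma P)G$ is stable. Indeed, $\|P\|_2\le1$ gives
$$GA+A^\top G=G(2I-\gamma P-\gamma P^\top)G\succ0 .$$
We have $A_0\to A_*$ in probability, and $\mathbb EG_0\succ0$ by Lemma A.1(b). So w.h.p. $\sup_k\|(I-\varepsilon A_0)^k\|\le C_0$, where $C_0$ is independent of $R$ and $T$.

Take $R=\big((C_0+1)|r|+1\big)/(1-\gamma)$. By Lemma A.1, up to $\tau$ the matrix $G_k$ lies in a compact set of positive definite matrices, and Lemma B.1 applies. Since $e_0=-r$, it gives $|e_k|\le C_0|r|+o(1)$.

Now $Q_k=(I-\gamma P)^{-1}(r+e_k)$, so $\|Q_\tau\|_\infty<R$ and $\tau=N$. The last assertion of Lemma B.1 finishes the proof. ∎

### B.3 Proof of Theorem 3.3

*Step 1: slow variables.* Put $b=ma$, $W=(w_j)_j$ and $\Delta u=-\varepsilon y$. Then
$$\Delta b_j=h_j\cdot\Delta u,\qquad\Delta w_j=m^{-2}b_jg_j\Delta u .$$
Define
$$\hat b_j=b_j-h_j\cdot A^{-1}BQ,\qquad Z=(W-W_0,\hat b),$$
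and use maximum norms over neurons. We have $Z_0=0$.

Choose $\Lambda\succ0$ with $\Lambda A+A^\top\Lambda\succeq I$ on a compact neighbourhood of $A_*$. Let $C_0$ be the square root of the condition number of $\Lambda$. Stop when $\|Z\|>\delta_0$ or $|e|>C_0|r|+1$, where $\delta_0$ is small enough to keep $A$ in that neighbourhood.

Before stopping, $b$ and $W$ are bounded, and
$$\Delta e=A\,\Delta u+O(m^{-2}|\Delta u|),\qquad\Delta A=O(m^{-2}|\Delta u|).\tag{9}$$
The constants here do not depend on the horizon. By Lemma B.1, the condition on $e$ is not triggered, and $e=o(1)$ after step $k_0$. Moreover,
$$Q=KA^{-1}(r+e)+O(\|\hat b\|)=Q^*+O(\|Z\|+|e|)+o(1).\tag{10}$$
It remains to bound $Z$.

*Step 2: increments of $Z$.* We can write $\hat b=\Psi(W)b$. The linear map $\Psi(W)$ annihilates every vector of the form $(h_j\cdot u)_j$. Consequently,
$$\Delta\hat b=\big(\Psi(W_{k+1})-\Psi(W_k)\big)b_{k+1}.$$
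In (S), $\Psi$ has a bounded Lipschitz derivative, uniformly in $m$, because it is built from $\varphi$, averages over neurons, and $A^{-1}$. In (R), the same holds as long as no pre-activation changes sign, and the pre-activations of unseen pairs never move.

Each scalar coordinate $z$ of $Z$ therefore satisfies
$$\Delta z=m^{-2}\big(f\cdot\Delta u+O(\chi_k)\big),\qquad\Delta f=f'\Delta u+O(\chi_k).\tag{11}$$
Here $f=f(W,b)\in\mathbb R^n$ is bounded, is polynomial of degree at most two in $b$, and is Lipschitz in $W$ between deaths. The matrix $f'$ is bounded and adapted. The error is
$$\chi_k=|\Delta u|^2+m^{-2}|\Delta u|+D_k/m+D_k^{(z)},$$
where $D^{(z)}_k$ counts deaths in the neuron to which $z$ belongs. The last two terms sum to at most $2n$ over the whole run.

*Step 3: summation.* Consider any block of at most $t/\eta^2$ steps before stopping, with $t\le1$. Chi-square concentration and $\varepsilon^2/\eta^2=m^2$ give
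$$\sum\chi_k\le(Ct+o(1))m^2 .$$
For bounded adapted vectors $v_k$, the sub-Gaussian martingale inequality gives $\varepsilon\sum v_k\cdot\xi_k=\tilde O(m)$. Both estimates fail with probability $m^{-\omega(1)}$. They may therefore be used for all coordinates and polynomially many blocks at once.

By (9),
$$\Delta(e^\top\Lambda e)\le-\varepsilon|e|^2-2\varepsilon\,e^\top\Lambda A\xi+O(\chi_k),$$
so $\varepsilon\sum|e_k|^2\le(Ct+o(1))m^2$. Next, (9) and (11) give
$$f\cdot\Delta u=\Delta\big(f^\top A^{-1}e\big)+\varepsilon\,e^\top A^{-\top}f'(e+\xi)+O(\chi_k).$$
The first term telescopes, and the others have just been bounded. Thus, over the block,
$$m^{-2}\Big|\sum\big(f\cdot\Delta u+O(\chi_k)\big)\Big|\le Ct+o(1).\tag{12}$$
Hence $\|Z_k\|\le Ct_1+o(1)$ for $k\le t_1/\eta^2$. For small $t_1$ the process is not stopped, and (10) proves the claim.

*Step 4: no noise.* If $\sigma=0$, then (9) gives $\Delta(e^\top\Lambda e)\le-\varepsilon|e|^2/2$. So $|e_k|\le C_0|r|e^{-c\varepsilon k}$ and $\sum_k|\Delta u_k|=O(1)$. Since $\Psi$ is Lipschitz in both models, $\|Z_k\|=O(m^{-2})$ for all $k$. Now apply (10). ∎

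### B.4 Proof of Corollary 3.5

Let $\bar\varphi$ and $v>0$ be the mean and variance of $\varphi(z)$ for $z$ uniform on $[-1,1]$. Then $K_*(x,i)=\bar\varphi^2+v\,\mathbf 1\{x=x_i\}$. Let $P$ be the substochastic matrix of in-sample backup weights. We obtain
$$A_*/v=I-\gamma P+c\,\mathbf 1\mathbf 1^\top,\qquad c=(1-\gamma)\bar\varphi^2/v>0 .$$

Fix $z$ with $\operatorname{Re}z\ge0$. The matrix $Y=(1+z)I-\gamma P$ is invertible. With $\bar p=\mathbf 1-P\mathbf 1$,
$$Y^{-1}\mathbf 1=\frac{\mathbf 1-\gamma Y^{-1}\bar p}{1+z-\gamma},\qquad\big|(\gamma Y^{-1}\bar p)_i\big|\le\gamma\sum_{k\ge0}(P^k\bar p)_i\le\gamma .$$
Thus $\mathbf 1^\top Y^{-1}\mathbf 1$ is a quotient of two numbers with positive real part, and cannot be a negative real number. It follows that
$$\det(A_*/v+zI)=\det Y\,\big(1+c\,\mathbf 1^\top Y^{-1}\mathbf 1\big)\ne0 ,$$
so $A_*$ is stable.

At every unseen pair, $Q^*$ equals $\bar\varphi^2\sum_iQ^*(x_i)/(v+n\bar\varphi^2)$. Its maximum modulus is therefore attained on the data, and the Bellman equation gives $\|Q^*\|_\infty\le\|r\|_\infty/(1-\gamma)$.

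The lower bound on $k_\delta$ is Theorem 3.3. Suppose $k_\delta>T/\eta^2$. Then the run is bounded, and $|e_{k,i}|\le2\delta<\sigma$ after the first $k_0=o(N)$ steps. It is thus tame, with $R$ and $\rho<1$ independent of $T$. For large $T$, Theorem 3.2 shows that this has vanishing probability. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

The penalty adds to $\Delta w_j$ a vector of size $O(\eta/m)$. By homogeneity, this vector has nonpositive inner product with $w_j$. So (5) and Lemma A.1(a) hold as upper bounds.

The additions to $\Delta q$ and $\Delta H$ are $O(\eta m^{-1/2})$ and $O(\eta)$ respectively. These preserve (7) and Lemma A.1(c).

For $l\ne i$, choose the exposing vector in Step 3 with $w^\circ\cdot x_l'>0>w^\circ\cdot x_i'$. The penalty gradient vanishes for neurons in a small ball $U$ around it. For these neurons (5) remains an equality, and Step 3 is unchanged. Theorem 3.1 therefore holds for the pairs $(x'_l,x_i)$ with $l\ne i$.

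Take $M=3/\gamma$. At the resulting step, the matrix $-A=\gamma\big(K(x'_l,i)\big)_{l,i}-G$ has off-diagonal entries at least $2\kappa$ and diagonal entries at least $-\kappa$. By Perron–Frobenius, it has a real unit left eigenvector $f$ with eigenvalue at least $\kappa\ge c_*$.

In the frozen chain of Section A.5, $f\cdot\hat u$ is then a scalar affine Gaussian chain with slope at least $1+c_*\varepsilon$. Step 3 of that section, applied in dimension one, shows that w.h.p. it leaves any fixed bounded interval. This proves (3). ∎

### C.2 Proof of Theorem 4.2

Put $\mu=\eta\lambda$.

*Part 1.* Here $\mu=o(\eta^2)$. The penalty changes (5) by $o(1)$. Private neurons still move parallel to $x_i$, because $w_j-w_{j,0}$ is parallel to $x_i$.

The additions to $\Delta Q$ and $\Delta H$ are $O(\mu\sqrt m)$ and $O(\mu m)$, and $\Delta|a|^2$ increases by at most $\tilde O(\mu\eta)$. These fit within (6), (7) and Lemma A.1(c). So Lemma A.1 still holds, and the rest of Appendix A is unchanged.

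*Part 2.* Follow Section B.3 up to step $m^C$. The errors in (9) and the quantity $\chi_k$ gain a term $O(\mu)$. Lemma B.1 still applies, since $\mu\le\eta$. Because $\Psi(W)b$ is linear in $b$, the slow variables satisfy
$$\Delta(W-W_0)=-\mu(W-W_0)+\omega_k,\qquad\Delta\hat b=-\mu\hat b+O(\mu\|W-W_0\|)+\omega_k',$$
where each coordinate of $\omega_k$ and $\omega'_k$ has the form given in (11).

A block of $\lceil1/\mu\rceil$ steps has slow length $t\le\eta/\lambda+\eta^2=o(1)$. The new $O(\mu)$ errors sum to $O(1)$ over such a block. By (12), all partial sums of $\omega$ and $\omega'$ within blocks are therefore uniformly $o(1)$.

Apply summation by parts within each block, and sum the resulting geometric series over blocks. This gives
$$\sum_{l<k}(1-\mu)^{k-1-l}\omega_l=o(1),$$
and the same bound for $\omega'$. It follows first that $W-W_0=o(1)$, and then that $\hat b=o(1)$. The process is not stopped, and (10) completes the proof. ∎
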